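\documentclass[amsmath,amssymb,showkeys,pre]{revtex4}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\e}{\epsilon}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\collapse}{\mathrm{coNP}\subseteq\mathrm{NP/poly}}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{How rare are hard instances? A large deviations threshold\\ for worst-case to typical-case reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small the failure probability of an approximation algorithm on random instances must be before a non-adaptive reduction can use it to solve SAT in the worst case. Instances have $N$ variables with $q$ values and $M$ uniformly random constraints, and the task is to distinguish ground-state energy at most $aM$ from at least $bM$. We assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. If $b-a$ exceeds $\sqrt{2N\ln q/M}$ by a constant, no such reduction tolerates a failure probability $N^{-o(M)}$. If a suitably wider gap is NP-hard, $N^{-\theta M}$ is tolerated for every $\theta>0$. For $M$ of order $N$ and any fixed $a<b$, no non-adaptive reduction whose queries respect the gap tolerates $e^{-O(M)}$. In particular, hardness of approximation cannot be proved by efficiently choosing the couplings on a random factor graph.
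\end{abstract}

\keywords{Large deviations, cavity method, average-case complexity, hardness of approximation.}
\maketitle

\section{Introduction}

Complexity theory describes the worst instance of an optimization problem, and statistical physics describes a typical one. Rivoire \cite{Rivoire} proposed to connect the two through large deviations. Instances are reweighted by $e^{-yE}$, where $E$ is the ground-state energy, so that varying $y$ explores exponentially rare samples. This raises a precise question. How far into the tails must one go to meet the instances responsible for NP-hardness? In algorithmic terms, suppose that a procedure approximates $E$ on all but a fraction $\delta$ of the instances. For which $\delta$ can it be used to solve SAT on every input?

At $\delta=0$ the PCP theorem gives a positive answer. At the other end, Feigenbaum and Fortnow \cite{FF} and Bogdanov and Trevisan \cite{BT} ruled out non-adaptive reductions to problems in NP when $\delta$ is inverse polynomial, unless $\collapse$. That inclusion would collapse the polynomial hierarchy \cite{Yap}. Related barriers are known in cryptography \cite{AGGM,HMX} and in learning \cite{ABX}. These results do not reach exponentially small $\delta$, and for exact optimization no barrier exists there, since a small hard instance can be attached to a large easy one.

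We show that approximation behaves differently. Take $M$ constraints on $N$ variables, and assume that the collapse does not occur. At bounded density $M/N$ and for any fixed gap, non-adaptive reductions that respect the gap cannot tolerate $\delta=e^{-O(M)}$, which is the whole range accessible at fixed $y$. For constraint problems with a gap above an explicit term of order $\sqrt{N/M}$, we exclude all non-adaptive reductions down to $\delta=N^{-o(M)}$, and this scale is sharp.

One consequence concerns the universal factor graphs of Feige and Jozeph \cite{FJ}, on which approximation stays hard when only the couplings vary. They constructed such graphs by PCP techniques, while observing that almost every factor graph appears to be hard. We find that this last property cannot be established by a reduction that receives a random factor graph and chooses its couplings. Our results do not say that random instances are easy. They say that these reductions cannot derive their hardness from that of SAT.

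The paper is organized as follows. Section~\ref{sec:problems} states the results and constructs the reduction at the scale $M\ln N$. Section~\ref{sec:cavity} proves the matching barrier by adding constraints one at a time. Section~\ref{sec:gaps} treats arbitrary gaps, using a description of exponentially rare events that is proved in Sec.~\ref{sec:cover}. The conclusion lists the cases left open.

\section{Optimization problems and rare instances}\label{sec:problems}

\subsection{Optimization problems}

Fix an arity $k\geq2$ and a finite set $\J$ of couplings. A constraint is an element $c=(J;v_1,\dots,v_k)$ of $\C=\J\times[N]^k$, and an instance is a sequence $G=(c_1,\dots,c_M)$. The number $M=M(N)$ is polynomially bounded and computable in time polynomial in $N$. We write $\mu$ for the uniform law on sequences of constraints of any given length, $G_S$ for the subsequence indexed by $S\subseteq[M]$, and $d$ for the Hamming distance. A \emph{relabeling} permutes the nodes $[N]$ and reorders the constraints. Sets, functions and laws are \emph{invariant} if relabelings preserve them.

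A \emph{constraint problem} is specified by rational costs $\psi_J:[q]^k\to[0,1]$, with $q\geq2$. For $\sigma\in[q]^N$ put $\psi_c(\sigma)=\psi_J(\sigma_{v_1},\dots,\sigma_{v_k})$ and
\begin{equation}
E(G)=\min_\sigma\sum_{t=1}^M\psi_{c_t}(\sigma),\qquad \e(G)=E(G)/M .
\end{equation}
Coloring, $k$-SAT and $\pm J$ spin glasses are examples. More generally, a \emph{Lipschitz problem} is an invariant function $E$ with $|E(G)-E(G')|\leq d(G,G')$, for which deciding $E(G)\leq r$ is in NP. This class also contains vertex cover and minimum bisection.

\subsection{Reductions and main results}

Fix rationals $0\leq a<b\leq 1$. An oracle assigns ``yes'' or ``no'' to each instance. It errs on $G$ if it says no while $\e(G)\leq a$, or yes while $\e(G)\geq b$. It is \emph{$\delta$-correct} if, for each $N$, it errs on a set of $\mu$-probability at most $\delta(N)$.

A \emph{reduction} is a randomized polynomial-time algorithm that reads a formula $x$, writes a list of instances of arbitrary sizes, receives the oracle's answers, and decides whether $x$ is satisfiable. Reductions are thus always non-adaptive. A reduction \emph{tolerates $\delta$} if it is right with probability at least $0.9$ for every $x$ and every $\delta$-correct oracle. It \emph{respects the gap} if, for every $x$, with probability at least $0.9$ no query has $a<\e(G)<b$.

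{\bf Threshold theorem:} Consider a constraint problem and let $\chi=\limsup_{N}\sqrt{N\ln q/(2M)}$.\\
$(i)$ Suppose that $b-a>2\chi$ and $\ln(1/\delta)=o(M\ln N)$. If some reduction tolerates $\delta$, then $\collapse$.\\
$(ii)$ Suppose that $a'<a$ and $b'>b+\chi$, and that distinguishing $\e\leq a'$ from $\e\geq b'$ is NP-hard under deterministic many-one reductions, on instances of unrestricted density with $k$ distinct nodes per constraint. Then, for every $\theta>0$, a one-query reduction respects the gap and tolerates $\delta=N^{-\theta M}$.

For 3-SAT, H\aa stad's theorem \cite{Hastad} makes both parts applicable to any $0<a<b<1/8$, once $M/N$ exceeds a large constant. The same holds for 3-coloring with $b$ small enough \cite{Petrank}. If $M/N\to\infty$, then $\chi=0$ and part $(i)$ covers every gap. At bounded density, small gaps are covered by the next result.

{\bf Arbitrary gap theorem:} Consider a Lipschitz problem with $M/N$ bounded above and away from zero, any $a<b$ and any constant $C$. If some reduction respects the gap and tolerates $\delta=e^{-CM}$, then $\collapse$.

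Suppose that a randomized polynomial-time map sends each formula, with probability at least $0.95$, to an instance on the correct side of the gap. If its output law is at most $e^{CM}\mu$, it tolerates $e^{-CM}/20$. The ensembles of \cite{Rivoire} obey such a bound at every fixed $y$. So does any law whose factor graph, that is, whose list of $k$-tuples, is uniform, since it is at most $|\J|^M\mu$. This gives the following.

{\bf Corollary (random factor graphs):} Consider a constraint problem and any $a<b$, with $M=\Theta(N)$ or $M/N\to\infty$. Suppose that a polynomial-time algorithm, given a formula and a uniformly random factor graph of polynomial size, chooses the couplings so that, with probability at least $0.95$, $\e\leq a$ if the formula is satisfiable and $\e\geq b$ otherwise. Then $\collapse$.

\subsection{Hard instances at the scale $M\ln N$}

Part $(ii)$ follows from the usual construction by copying and sampling (compare \cite{Trevisan}). Let $G_0$ be the hard instance, on $N_0$ nodes. Choose a multiple $N$ of $N_0$, polynomially large, with $N^\theta\geq2|\J|N_0^k$. Replace each node by $N/N_0$ copies. Draw the $M$ constraints of $G$ independently, each time picking a uniform constraint of $G_0$ and a uniform copy of each of its nodes.

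For fixed $\sigma$, the mean cost of a constraint is the mean energy density of $G_0$ under the assignment that reads each variable from a random copy. It is at least $\e(G_0)$, with equality if $\sigma$ copies a ground state. By Hoeffding's inequality and a union bound over $q^N$ assignments,
\[
\e(G_0)-\chi-o(1)\leq\e(G)\leq\e(G_0)+o(1)
\]
with probability $1-o(1)$. The law of $G$ is at most $(|\J|N_0^k)^M\mu$, so an $N^{-\theta M}$-correct oracle errs on $G$ with probability at most $2^{-M}$.\fin

\section{The cavity approach to reductions}\label{sec:cavity}

For a law $\nu$ on instances, the \emph{cavity laws} $W_t(c)=\nu(c_t=c\mid c_1,\dots,c_{t-1})$ describe the addition of one constraint. They are defined arbitrarily after null events. We first show that a nondeterministic circuit can compute them for the queries of a reduction, and then that they determine the energy approximately.

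\subsection{Certifying the cavity laws}

Let $n$ be the length of $x$. We use two published facts. In both, $1/\eta$ is given in unary.\\
(A) Given a circuit and a number $r$, distinguishing at least $r$ satisfying inputs (yes) from at most $(1-\eta)r$ (no) is in AM \cite{GS}.\\
(B) Given a sampling circuit and a number $\hat H$, distinguishing output entropy at least $\hat H$ (yes) from at most $\hat H-\eta$ (no) is in AM. This is the entropy approximation problem of \cite{GSV} applied to independent copies, and statistical zero knowledge lies in AM \cite{AH}.

Both promise problems therefore have nondeterministic circuits of polynomial size. Our samplers may draw uniform permutations, which are counted exactly in (A) and approximated with exponentially small error in (B). The averaging argument below goes back to \cite{FF}; for preimage sizes see \cite{AGGM,HMX}.

{\bf Certification lemma:} Let a polynomial-time sampler produce from $x$ and its coins a list of instances, and let $\eta=1/\mathrm{poly}(n)$. Draw polynomially many independent coin strings, called runs. With probability $1-o(1)$, there is a nondeterministic circuit of polynomial size with the following property for all $x$ of length $n$. It outputs estimates of the probability of every prefix, and of every cavity law, along all the instances of all the runs. Some accepting path gives the exact values. On every accepting path, in at least $99\%$ of the runs, all prefix probabilities are correct within a factor $1\pm\eta$ and all cavity laws within $\eta$ in $\ell^1$.

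\emph{Proof.} Let $P(u)$ be the probability that the instance under consideration begins with $u$. Let $n_1$ bound the number of prefixes in a run, and put $\eta'=10^{-5}\eta/n_1$. For each proper prefix $u$, guess numbers $\hat P(uc)$ for all $c\in\C$, check by (A) that $P(uc)\geq(1-\eta')\hat P(uc)$, and put $\tilde P(u)=\sum_c\hat P(uc)$. For a complete instance, guess and check $\tilde P(u)$ directly.

The sum $-\sum_u\ln P(u)$ over the prefixes of a run is polynomially bounded. Its mean $H$ is a sum of entropies, hence the entropy of a product of samplers. With enough runs, Hoeffding's inequality puts its average within $\eta'/2$ of $H$ for all $x$. Guess $\hat H$, check by (B) that $H\geq\hat H-\eta'$, and check that the average of $-\sum_u\ln\tilde P(u)$ is at most $\hat H+\eta'$. The exact values pass these tests.

On an accepting path, the average of $\sum_u\ln[P(u)/\tilde P(u)]$ is at most $3\eta'$, and every term is at least $-2\eta'$. The sum of absolute values thus has average at most $7n_1\eta'$, and it is at most $\eta/100$ in $99\%$ of the runs. In such a run, the numbers $\hat P(uc)$ are termwise at most $P(uc)/(1-\eta')$ and have nearly the correct sum. Hence $\hat P(uc)/\tilde P(u)$ is within $\eta$ of the cavity law.\fin

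The runs are fixed as advice. For any one event per formula, we may also require that its frequency among the runs be within $0.01$ of its probability. Finally, short NP questions may be asked freely.

{\bf Recursion lemma:} Suppose that, for large $n$, the unsatisfiable formulas of length $n$ are recognized by nondeterministic circuits of polynomial size with SAT gates of at most $\sqrt n$ inputs. Then $\collapse$.

\emph{Proof.} Let $T(n)$ be the nondeterministic circuit size of unsatisfiability up to length $n$. Guessing and verifying the value of each SAT gate gives $T(n)\leq n^{c}\,T(\sqrt n)$ for a constant $c$ and large $n$. Hence $T(n)=O(n^{2c})$.\fin

\subsection{A dense model of the instance}

Fix $\eta>0$, and define $L$ and a truncated average of the cavity laws by
\begin{equation}
\ln L=\frac{2+M^{-1}\ln(1/\delta)}{\eta},\qquad
\bar W(c)=\frac1M\sum_{t=1}^M\min\{W_t(c),L\mu(c)\}.
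\end{equation}

{\bf Dense model lemma:} Let $G$ have an arbitrary law $\nu$. Except with probability $e^{-\Omega(M)}$, either $\nu(G)>2\mu(G)/\delta$, or for all $\sigma$
\begin{equation}\label{eq:dense}
\Big|\frac1M\sum_t\psi_{c_t}(\sigma)-\sum_c\bar W(c)\psi_c(\sigma)\Big|\leq\sqrt{\frac{N\ln q}{2M}}+3\eta .
\end{equation}

\emph{Proof.} The variables $\psi_{c_t}(\sigma)-\sum_cW_t(c)\psi_c(\sigma)$ are martingale differences with conditional range at most one. By the Azuma--Hoeffding inequality, their average is at most $\sqrt{N\ln q/(2M)}+\eta$ in absolute value for all $\sigma$, except with probability $2e^{-2\eta^2M}$.

It remains to bound the truncated mass. Put $X_t=W_t(c_t)/\mu(c_t)$, so that $\prod_tX_t=\nu(G)/\mu(G)$. The conditional mean of $\max(1,1/X_t)$ is at most $2$, so $\prod_t\max(1,1/X_t)\leq e^M$ except with probability $(2/e)^M$. If also $\nu(G)\leq2\mu(G)/\delta$, then $\prod_t\max(1,X_t)\leq2e^M/\delta\leq L^{\eta M}$. At most $\eta M$ indices then have $X_t>L$. Applying Azuma--Hoeffding to these indicators gives $\sum_tW_t\{c:W_t(c)>L\mu(c)\}\leq2\eta M$, except with probability $e^{-2\eta^2M}$.\fin

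The optimum of a dense problem can be read from a small sample of variables \cite{AFKK}. We prove the version needed by the conditioning method of \cite{RT,BH}. For $f:([N]\times[q])^k\to[0,1]$, let $f_*$ be the minimum over $\sigma$ of the average of $f((v_1,\sigma_{v_1}),\dots,(v_k,\sigma_{v_k}))$ over $[N]^k$. Given independent uniform nodes $u_1,\dots,u_m$, let $f_*^{(m)}$ be the minimum over $\tau\in[q]^m$ of the average of $f((u_{i_1},\tau_{i_1}),\dots,(u_{i_k},\tau_{i_k}))$ over distinct indices.

{\bf Sampling lemma:} $|\E f_*^{(m)}-f_*|=O(m^{-1/4}+1/N)$, with a constant depending only on $k$ and $q$.

\emph{Proof.} Restricting an optimal $\sigma$ gives $\E f_*^{(m)}\leq f_*$. Conversely, choose $\tau$ uniformly among the minimizers, so that the pairs $Z_i=(u_i,\tau_i)$ are exchangeable. The entropies $H_t=H(Z_{t+1}\mid Z_1,\dots,Z_t)$ are non-increasing and at most $\ln(qN)$. Also $(m-t)H_t\geq m\ln N-t\ln(qN)$, so $H_t\geq\ln(N/q)$ for $t\leq m/2$. Some $t\leq\sqrt m$ therefore has $H_t-H_{t+k}=O(m^{-1/2})$. Independence of the $u_i$ gives $I(u_{t+1};Z_1,\dots,Z_t)\leq t\ln q/(m-t)$.

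Condition on $Z_1,\dots,Z_t$. By Pinsker's inequality, up to a mean total variation error $O(m^{-1/4})$, the next $k$ pairs are independent and identically distributed, with uniform nodes. Draw each $\sigma_v$ independently from the law of $\tau_{t+1}$ given $u_{t+1}=v$. Its expected cost is at least $f_*$. It is also within $O(m^{-1/4})+k^2/N$ of $\E f(Z_{t+1},\dots,Z_{t+k})=\E f_*^{(m)}$.\fin

\subsection{Proof of the threshold theorem}\label{sec:proof1}

It remains to prove $(i)$. Add dummy queries so that the number of queries of each size is fixed, and shuffle those of equal size. For a given $x$, the queries of size $N$ then have a common law $\nu$. Choose $\zeta>0$ so small that, for $N\leq n^\zeta$, the question $\e(G)\leq a$ fits in a SAT gate with $\sqrt n$ inputs. These small queries are answered in this way. For the others, any probability $e^{-\Omega(M)}$ survives a union bound over the queries.

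Fix $\eta$ with $b-a>2\chi+12\eta$. The hypothesis on $\delta$ gives $L=N^{o(1)}$. Apply the sampling lemma to
\[
f\big((v_i,\tau_i)_{i\leq k}\big)=L^{-1}N^k\sum_J\bar W(J;v_1,\dots,v_k)\,\psi_J(\tau_1,\dots,\tau_k),
\]
with $m$ a large constant times $(L/\eta)^4$, and put $\hat\e(G)=L\,\E f_*^{(m)}$. This is a deterministic function of $x$ and $G$. Whenever (\ref{eq:dense}) holds, it is within $\sqrt{N\ln q/(2M)}+4\eta$ of $\e(G)$.

Draw $\kappa\in[1,2]$ and $\e_0\in[\frac{a+b}2-\eta,\frac{a+b}2+\eta]$ uniformly from fine grids. As in \cite{BT}, call $G$ \emph{heavy} if $\nu(G)>\kappa\mu(G)/\delta$. Heavy instances have $\mu$-probability at most $\delta$. Consider the oracle that says no on heavy instances, answers correctly on the other instances outside the gap, and otherwise says yes exactly when $\hat\e(G)\leq\e_0$. It is $\delta$-correct for each $\kappa$ and $\e_0$. By the dense model lemma, with probability $1-o(1)$ it agrees on all large queries with the rule
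\begin{equation}\label{eq:rule}
\text{say yes if and only if $G$ is not heavy and }\hat\e(G)\leq\e_0 .
\end{equation}

A circuit can apply this rule. Include $\kappa$, $\e_0$ and polynomially many samples $(u_1,\dots,u_m)$ in each run. The certification lemma supplies $\nu(G)$ and $\bar W$ with any prescribed inverse polynomial accuracy. Each $f_*^{(m)}$ is the minimum of a problem with $n^{o(1)}$ weights of $O(\ln n)$ bits, which is found by binary search with short SAT gates. Averaging over the samples gives $\hat\e(G)$ with inverse polynomial accuracy. Since $\kappa$ and $\e_0$ are random, the accuracy can be chosen so that, with probability $1-o(1)$, no query is close enough to either threshold for the errors to matter.

The circuit completes the reduction in every run, and accepts if a majority declare $x$ unsatisfiable. On every path that passes the certification tests, at least a fraction $0.88-o(1)$ of the runs give the correct verdict. The recursion lemma concludes the proof.\fin

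\section{Arbitrary gaps}\label{sec:gaps}

The term $\sqrt{N/M}$ is the order of the energy that a ground state gains from fluctuations of the disorder, and a dense model does not see this gain. To resolve smaller gaps, we compare a query with sparse ensembles whose typical energies are supplied as advice. From now on $\alpha^{-1}\leq M/N\leq\alpha$ for a constant $\alpha$, and $C\geq1$.

\subsection{Ensembles with given degree distributions}

A \emph{$K$-ensemble} has $K$ colors, each with a fixed coupling. For each color and each position $i\in[k]$, every node has a prescribed number, at most $K$, of half-edges. The $k$ totals of a color are equal. Constraints of that color are formed by ordering the $k$ sets of half-edges independently and uniformly. Independent uniform constraints are added to reach $M$, and the instance is relabeled at random. This is a version of the colored configuration model of Bordenave and Caputo \cite{BC}.

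For fixed $K$ there are only polynomially many $K$-ensembles $B$ of a given size. Exchanging two half-edges changes $E$ by at most $2$. Writing $E_B$ for the mean energy, Azuma's inequality thus gives
\begin{equation}\label{eq:conc}
B\big(|E-E_B|\geq uM\big)\leq2e^{-u^2M/(8k)},
\end{equation}
with no dependence on $K$. The next statement is proved in Sec.~\ref{sec:cover}.

{\bf Covering lemma:} For all $C$ and $\gamma>0$ there is $K$ such that, for large $N$ and every invariant set $A$ with $\mu(A)\geq e^{-CM}$, some $K$-ensemble $B$ satisfies $\E_B\,d(G,A)\leq\gamma M$.

\subsection{Likelihood certificates}

Let $W_t(\cdot\mid c_1,\dots,c_{t-1})$ be probability kernels. A \emph{$\gamma$-certificate} for $G$ is a $K$-ensemble $B$ and a set $S\subseteq[M]$ such that
\begin{equation}\label{eq:cert}
|S|\geq(1-\gamma)M,\qquad B(G_S)\geq e^{-\gamma M}\prod_{t\in S}W_t(c_t),
\end{equation}
where $B(G_S)$ is a marginal probability. We write $h$ for the binary entropy.

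{\bf Soundness lemma:} Let $u>0$, let $\gamma$ be small enough in terms of $u$ and $k$, and fix any $K$. If the $W_t$ are the cavity laws of $\nu$, then the $\nu$-probability that $G$ has a $\gamma$-certificate with $|E(G)-E_B|\geq uM$ is $e^{-\Omega(M)}$.

\emph{Proof.} Fix $(B,S)$. An instance satisfying (\ref{eq:cert}) has $\nu(G)\leq e^{\gamma M}B(G_S)\prod_{t\notin S}W_t(c_t)$. For fixed $G_S$, the last product sums to one over the remaining constraints. If $|E(G)-E_B|\geq uM$, every completion of $G_S$ deviates by at least $(u-\gamma)M$. By (\ref{eq:conc}), the probability for this pair is at most $2\exp[\gamma M-(u-\gamma)^2M/(8k)]$. There are at most $\mathrm{poly}(N)\,e^{h(\gamma)M}$ pairs.\fin

{\bf Completeness lemma:} For all $C$ and $\gamma>0$ there is $K$ such that, for large $N$, every invariant law $\nu\leq e^{CM}\mu$ and arbitrary kernels $W_t$, a sample of $\nu$ has a $\gamma$-certificate with probability at least $1/2$.

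Closeness in Hamming distance does not control likelihoods, because $o(M)$ constraints can carry of order $M$ bits. The proof first isolates the constraints that do so.

\emph{Proof.} For $S\subseteq[M]$ put $\ell_S=\ln[\nu(G_S)/\mu(G_S)]$ and $\Delta(S)=\E\ell_S$. For any law, this relative entropy is monotone and supermodular in $S$. Here it is also a convex function of $|S|$, bounded by $CM$. Take $u>0$ much smaller than $\gamma$, and let $I$ consist of the first $\lfloor(1-u)M\rfloor$ indices. Put $\rho=u^2/(50C)$ and $j_*=\lceil1/\rho\rceil$. Let $\Gamma$ contain each index of $I$ independently with probability $\rho$. By convexity,
\begin{equation}\label{eq:flat}
\Delta(I)-\E\Delta(I\setminus\Gamma)\leq\rho MC/u=uM/50 .
\end{equation}

Choose constants $0=\eta_0<\eta_1<\dots<\eta_{j_*}<1/2$, starting from the largest, with $\eta_j\leq\eta_{j+1}/2$ and $\sum_jh(\eta_j)\leq u/50$. We also require the following property to hold with $\nu$-probability $1-o(1)$ for all $j<j_*$:
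\begin{equation}\label{eq:deg}
\text{any $2k\eta_jM$ nodes meet at most $\eta_{j+1}M/2$ constraints.}
\end{equation}
It fails with probability at most $e^{CM}2^{N+M}(2k^2\alpha\eta_j)^{\eta_{j+1}M/2}$, so a small $\eta_j$ suffices.

Call $D\subseteq I$ a \emph{key} of $G$ if $\ell_{I\setminus D}<\ell_I-uM$. By a fixed rule, select disjoint keys $D_1,D_2,\dots$ with $|D_j|\leq\eta_jM$ for as long as possible, up to $j_*$ of them. We first bound the probability $p$ that $j_*$ keys are found.

Let $Z$ be the selected list, whose entropy is at most $uM/50$. Let $\Delta_z$ be the function $\Delta$ for the law conditioned on $Z=z$, and put $i_z=-\ln\P(Z=z)$. For all $S$ we have $0\leq\Delta_z(S)-\E[\ell_S\mid z]\leq i_z$. For a complete list, this gives $\Delta_z(I\setminus D_j)\leq\Delta_z(I)-uM+i_z$. If $D_j\subseteq S\subseteq I$, supermodularity and monotonicity give
\[
\E\Delta_z\big(S\setminus(\Gamma\cap D_j)\big)\leq(1-\rho)\Delta_z(S)+\rho\,\Delta_z(I\setminus D_j).
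\]
Iterating over $j$ and using $(1-\rho)^{j_*}\leq1/2$, we get $\E[\ell_I-\ell_{I\setminus\Gamma}\mid z]\geq uM/2-2i_z$. For an incomplete list, the left side is at least $-i_z$. Comparing the average with (\ref{eq:flat}) yields $p\leq0.12$.

Suppose that the selection stops after $j<j_*$ keys, with union $D$. Put $\ell(G)=\ell_I-\ell_D$, the log-likelihood ratio of $G_{I\setminus D}$ given $G_D$. Call $G$ \emph{regular} if the selection stops in this way, (\ref{eq:deg}) holds and $|\ell(G)|\leq(C+1)M$. Since $\ell_S\leq CM$ and $\P(\ell_S<-M)\leq e^{-M}$ for each $S$, regular instances have probability at least $0.85$. Call a regular $G$ \emph{matched} if some $K$-ensemble $B$ and some $S\subseteq I\setminus D$ satisfy
\begin{equation}\label{eq:matched}
|S|\geq(1-2u)M,\qquad B(G_S)\geq e^{\ell(G)-\gamma M/2}\mu(G_S).
\end{equation}

We claim that regular unmatched instances have probability at most $1/4$. If not, fix $j$, $D$, $\ell_0=\lfloor\ell(G)\rfloor$ and a value $g_0$ of $G_D$ such that the set $A$ of regular unmatched instances with these data has probability at least $e^{-M}$ given $G_D=g_0$. The instances agreeing with a member of $A$ on $I\setminus D$ then have $\mu$-probability at least $e^{-(C+2)M}$. Apply the covering lemma to their relabelings, with accuracy $\eta_1/4$. This determines $K$, and gives an ensemble $B$ whose samples lie within $\eta_1M/2$ of such a relabeling with probability at least $1/2$.

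Let $X$ be the set of nodes of $g_0$. Let $A_m$ consist of all relabelings of the sequences $G_S$ of length $m$ for which $G\in A$, $S\subseteq I\setminus D$, $|I\setminus(D\cup S)|\leq\eta_{j+1}M$, and $G_S$ avoids $X$. By (\ref{eq:deg}), a sample of $B$ has a subsequence in some $A_m$ with probability at least $1/2$. As $m\geq(1-2u)M$ and $B$ is invariant, some $m$ has
\[
B(A_m)\geq\tfrac12e^{-h(2u)M}.
\]
On the other hand $I\setminus(D\cup S)$ is not a key, so $\nu(G_S\mid g_0)\geq e^{\ell_0-uM}\mu(G_S)$. The sequences that avoid $X$ and satisfy this inequality have $\mu$-probability at most $e^{-\ell_0+uM}$. They form a set preserved by reordering and by node permutations that preserve $X$. Hence
\[
\mu(A_m)\leq\binom N{|X|}e^{-\ell_0+uM},\qquad |X|\leq kuM .
\]
For small $u$, some element of $A_m$ therefore has $B/\mu\geq e^{\ell_0+1-\gamma M/2}$. By invariance a member of $A$ is matched. This contradiction proves the claim.

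Finally, fix disjoint $S,D\subseteq I$. Because $I$ is an initial segment, the variable $e^{\ell_D-\ell_I}\prod_{t\in S}[W_t(c_t)/\mu(c_t)]$ has mean at most one. There are at most $e^{(h(2u)+u)M}$ relevant pairs $(S,D)$. With probability $1-o(1)$, all these variables are thus at most $e^{\gamma M/2}$, and then (\ref{eq:matched}) implies (\ref{eq:cert}).\fin

\subsection{Proof of the arbitrary gap theorem}

Treat small queries as in Sec.~\ref{sec:proof1}. For each other query, draw $n$ independent relabelings, and let $\nu$ be the invariant law of a relabeled query of size $N$. Define heavy instances from $\nu$ as before. The oracle that says yes exactly on the non-heavy instances with $\e\leq a$ is $\delta$-correct.

Choose $\gamma$ so that the soundness lemma holds for $2\gamma$-certificates with $u=(b-a)/2$. Take $K$ from the completeness lemma with constants $C+2$ and $\gamma$, and use the cavity laws of $\nu$ as kernels. Let $A$ be the invariant set of instances with $\nu(G)\leq2e^{CM}\mu(G)$ for which fewer than half of the relabelings have a $\gamma$-certificate. Then $\nu(A)<e^{-M}$, since otherwise $\nu(\cdot\mid A)$ would contradict that lemma. So, with probability $1-o(1)$, each non-heavy query has a $\gamma$-certificate for one of its relabelings, and all $2\gamma$-certificates of all the relabelings satisfy $|E-E_B|<uM$.

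The advice lists the $K$-ensembles of all relevant sizes and records whether $E_B\leq(a+b)M/2$. The circuit obtains prefix probabilities from the certification lemma. Their ratios give the products in (\ref{eq:cert}) within a factor $2$. For each non-heavy query, it guesses one of the $n$ relabelings and a pair $(B,S)$. It checks (\ref{eq:cert}) by (A), since $B(G_S)$ counts choices of permutations and uniform constraints, up to a known normalization. With accurate prefix probabilities, only $2\gamma$-certificates pass, and with exact ones every $\gamma$-certificate passes. The query is answered by the advice bit of $B$.

A run with a missing certificate counts as a verdict ``satisfiable'', and the circuit accepts if a majority of runs declare $x$ unsatisfiable. With probability at least $0.8-o(1)$, a run respects the gap, is correct with the above oracle, has no query at the border of heaviness, and has the two certificate properties. If $x$ is unsatisfiable, exact guesses therefore produce a majority. If $x$ is satisfiable, at most a fraction $0.22+o(1)$ of the runs can be wrong on any path that passes the tests. The recursion lemma applies.\fin

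\section{Exponentially rare events}\label{sec:cover}

We now prove the covering lemma. The closest earlier results describe large deviations of local neighborhoods by colored configuration models \cite{BC}, and exponential random graphs of large degree by mixtures of block models \cite{EG}. Here the degrees are bounded on average and the event is arbitrary. We renew the instance by a stable dynamics that stays near $A$, and show that the new constraints are selected by a local rule.

It suffices to take any sequence of pairs $(N,A)$ with $N\to\infty$, and to find one $K$ giving $\E_Bd(G,A)\leq3\gamma M$ along a subsequence. All limits below are taken along this sequence.

\subsection{A dynamics that renews the instance}

Put $\lambda=(C+2)/\gamma$. Encode $G$ by $x_G\in\{0,1\}^{[M]\times\C}$, with ones at the pairs $(p,c_p)$. With $\varphi(t)=\lambda(\sqrt{t^2+1/4}-1/2)$, we use the regularization of Lasry and Lions \cite{LL},
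\[
F(y)=\min_{G\in A}\sum_{p,c}\varphi\big(y(p,c)-x_G(p,c)\big),\qquad V(x)=\max_y\big[F(y)-2\lambda\|x-y\|^2\big].
\]
The function $V$ is invariant and $\lambda$-Lipschitz in $\ell^1$. Since $\varphi(1)\geq\lambda/2$ and $\varphi(t)\leq\lambda t^2$, we have $V(x_G)\geq\lambda d(G,A)$, and $V(x_G)=0$ on $A$. Clearly $V+2\lambda\|x\|^2$ is convex. Also $V-2\lambda\|x\|^2$ is concave, being the maximum over $y$ of the jointly concave function $[F(y)-\lambda\|y\|^2]-\lambda\|2x-y\|^2$. Hence $\nabla V$ exists and is $4\lambda$-Lipschitz.

Let $w$ be smooth, $1$-periodic, $[0,1]$-valued and zero near the integers, with $\int_0^1(1-w)\leq e^{-2\lambda}/\lambda$. Regard each $p\in[M]$ as a \emph{particle} with position $z_p$ on a circle made of $\Lambda$ unit cells. Cell $j$ holds a constraint $c_{p,j}$. Let $x(z)$ have entry $w(z_p)$ at $(p,c_{p,\lfloor z_p\rfloor})$ for each $p$, and zeros elsewhere. Put $U(z)=V(x(z))$. Draw all the constraints and $z(0)$ with density proportional to $e^{-U}$ relative to the uniform law, and run the stationary diffusion
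\[
dz=-\nabla U(z)\,dt+\sqrt2\,d\beta ,
\]
where $\beta$ is a Brownian motion, up to time $T=\Lambda^2$. Let $G(t)=(c_{p,\lfloor z_p(t)\rfloor})_p$. Altering one particle changes $U$ by at most $2\lambda$, so its conditional densities lie between $e^{-2\lambda}$ and $e^{2\lambda}$.

By Jensen's inequality the normalizing constant is at least $\mu(A)e^{-M}$, so $\E U\leq(C+1)M$. Therefore
\begin{equation}\label{eq:near}
\lambda\,\E d(G(T),A)\leq\E U+\lambda\sum_p\E[1-w(z_p)]\leq(C+2)M=\lambda\gamma M .
\end{equation}

Most particles end outside their initial cell. To see this, fix the constraints, let $g$ indicate that $z_p$ lies in a given cell, and let $f=P_Tg$ be its image under the semigroup. In the stationary $L^2$ space, the spectral theorem gives $\|f\|\leq\|g\|$ and $\|\nabla f\|\leq\|g\|/(2\sqrt T)$. On the circle of $p$ we have $\sup f^2\leq\Lambda^{-1}\int f^2+2\int|f\,\partial_pf|$. With the density bounds this gives $\|gf\|^2\leq2e^{4\lambda}\|g\|^2/\Lambda$. Summing $\langle g,f\rangle\leq\|g\|\,\|gf\|$ over cells shows that $p$ ends in its initial cell with probability at most $e^{2\lambda}\sqrt{2/\Lambda}$. Fix $\Lambda$ so that this is at most $\gamma$.

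\subsection{Cavities}

Number the cells so that every particle starts in cell $0$. A particle has $k\Lambda$ \emph{slots} $s=(p,j,i)$, each containing a node $v(s)$. Slots with $j=0$ are \emph{old}, and the others are \emph{fresh}. The \emph{mark} of $p$ consists of its couplings and the path $z_p(0)+\sqrt2\beta_p(t)$, $t\leq T$. Given the \emph{old data}, namely the marks and old slots, the fresh slots are independent and uniform. We also allow a slot to be blank, in which case its cell contributes zero to $x(z)$. A superscript lists slots that have been blanked.

We follow three quantities: $\Psi_p=\exp(2\pi\mathrm i\,z_p(T)/\Lambda)$, the initial derivative $\Phi_p=\partial_pU(z(0))$, and the cavity field $R_p$. Here $R_p(i,v)\in[-\lambda,\lambda]$ is the change of $U(z(0))$ when slot $(p,0,i)$ goes from blank to $v$. The conditional law of that slot is proportional to $e^{-R_p(i,\cdot)}$. We measure $R_p$ in $L^2$ of the uniform law on $[k]\times[N]$.

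As $w$ vanishes near the integers, the bounds on $\nabla V$ show that $\nabla U$ is Lipschitz uniformly in $N$. They also show that altering slots of $l$ particles changes $\nabla U$ by $O(\sqrt l)$ in Euclidean norm. By Gronwall's inequality, such an alteration gives
\begin{equation}\label{eq:stable}
\sum_p\big(|\Psi_p-\Psi_p'|^2+|\Phi_p-\Phi_p'|^2\big)=O(l).
\end{equation}
Similarly, moving the paths of $l$ marks by at most $\xi$ changes each $\Psi_p$ and $R_p$ by $O(l\xi)$.

Bounds on $\Phi$ transfer to $R$. Indeed, $R_p(i,v)$ is the integral of $\Phi_p$ over initial positions from $0$ to $z_p(0)$, with the slot set to $v$. Resetting that position and that slot uniformly gives a law at most $e^{2\lambda}$ times the original one. So (\ref{eq:stable}) and exchangeability give, for $X=\Psi$ and for $X=R$,
\begin{equation}\label{eq:influence}
\E\sum_s\|X_1-X_1^s\|^2=O(1).
\end{equation}

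The slots define a bipartite graph between particles and nodes. Fix $r\geq1$. The \emph{ball} of a particle $p$ consists of the particles and nodes within distance $2r$. Its \emph{boundary} $\partial_r(p)$ consists of the slots of these particles that point outside the ball. Boundaries for different $r$ are disjoint. A slot takes a given value with conditional probability at most $e^{2\lambda}/N$. Counting paths and cycles then shows that balls have tight size, and that the balls of a fixed set $Q$ of particles are disjoint trees with probability $1-o(1)$.

For disjoint balls, changing boundary values to nodes outside all the balls leaves the balls unchanged. Given everything else, $l$ boundary values thus have a density between $e^{-2\lambda l}$ and $e^{2\lambda l}$ relative to independent uniform choices of such nodes.

Partition the marks into finitely many classes, each with fixed couplings. Arrange that each class has small diameter, apart from exceptional classes of small total probability. A particle is \emph{good} if its ball is a tree with at most $m$ particles and no exceptional mark. Its \emph{shape} is this rooted tree, with mark classes and slot indices. Given $r$ and $\eta>0$, we choose $m$ and then the partition so that a particle is good with probability at least $1-\eta$, and so that moving $2m$ marks within non-exceptional classes changes each $\Psi_p$ and $R_p$ by at most $\eta$.

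For $p\in Q$, let $X_p(\vv)$ be the value of $X_p$ when its boundary is set to $\vv$. Let $X_p[\vv]$ be the same quantity with the other boundaries of $Q$ blanked.

{\bf Cavity lemma:} Let $X$ be $\Psi$ or $R$.\\
$(a)$ For a fixed $p\notin Q$, the maximum of $\|X_p-X_p^\Sigma\|$ over sets $\Sigma$ of slots of particles in the balls of $Q$ tends to zero in probability.\\
$(b)$ For $p\in Q$, $\|X_p(\vv)-X_p[\vv]\|\to0$ in probability, both for the actual and for uniform boundary values.\\
$(c)$ If the balls are disjoint and $p,p'\in Q$ are good with the same shape, then $\|X_p[\vv]-X_{p'}[\vv]\|\leq\eta+o(1)$ for all $\vv$ outside the balls, with boundaries identified by any isomorphism of the shapes.

\emph{Proof.} For $\Psi$ and $\Phi$, the sum over $p$ of the squared maxima in $(a)$ is tight by (\ref{eq:stable}), and the particles outside $Q$ are exchangeable. The result transfers to $R$, since resetting $p$ leaves the balls unchanged with probability $1-o(1)$. Part $(b)$ follows from $(a)$ and the density bounds. For $(c)$, exchange the two balls by a relabeling, which preserves $V$. This maps one configuration to the other, up to moving $2m$ marks within their classes. It permutes only $O(1)$ of the arguments $v$ of $R$.\fin

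Only boundedly many cavity fields are needed to approximate most of the others.

{\bf Clustering lemma:} For every $\eta>0$ there is $n_0$ such that, along a subsequence, $\min_{3\leq p\leq n_0}\|R_1-R_p\|\leq4\eta$ with probability at least $1-9\eta$.

\emph{Proof.} By (\ref{eq:influence}) and disjointness of the boundaries, we may fix $r$ with $\E\sum_{s\in\partial_r(1)}\|R_1-R_1^s\|^2\leq\eta^3$. Condition on everything except the boundary values $v_1,\dots,v_l$ of particle $1$. We double these values as in the construction of box norms \cite{Gowers}. For $i=1,\dots,l$ in turn, let $v_i'$ be a conditionally independent copy of $v_i$, given all other values and the earlier copies. Every selection of one value from each pair has the original law. When particle $1$ is good, the joint density is bounded by a constant, because each step at most cubes the upper and lower bounds.

Enflo's inequality \cite{Enflo} applies to any map from a cube to a Hilbert space. It bounds the mean squared distance between opposite vertices by the sum over directions of the mean squared edge lengths. We compare the two ends of an edge through the configuration in which that slot is blank. Random opposite selections thus satisfy $\E\|R_1(\vv)-R_1(\vv')\|^2\leq4\eta^3$. Their joint density being bounded, there is $\vartheta>0$ with the following property. With probability at least $1-6\eta$, particle $1$ is good and at least a fraction $\vartheta$ of all $\vv'$ satisfy $\|R_1(\vv')-R_1\|\leq\eta$.

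Now take $Q=\{1,3,\dots,n_0\}$, and let $\vv$ be the actual boundary values of $1$. By $(b)$, with probability at least $1-7\eta$, particle $1$ is good and the set $\mathcal V=\{\vv':\|R_1[\vv']-R_1[\vv]\|\leq2\eta\}$ has density at least $\vartheta/2$. Neither $\mathcal V$ nor the shapes depend on the other boundary values. There are finitely many good shapes, so by exchangeability the number of particles of $Q$ sharing the shape of a good particle $1$ diverges in probability with $n_0$. Each of them has its boundary in $\mathcal V$ with conditional probability bounded below, given the preceding ones. For large $n_0$ one of them does, except with additional probability $\eta$. Parts $(b)$ and $(c)$ finish the proof.\fin

\subsection{The selection rule is local}

Fix $\eta>0$. By (\ref{eq:influence}), choose $r$ along a subsequence with
\begin{equation}\label{eq:boundary}
\E\sum_{s\in\partial_r(1)}|\Psi_1-\Psi_1^s|^2\leq\eta^2,
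\end{equation}
and define good particles accordingly. Then apply the clustering lemma with a much smaller $\eta'$. Partition the nodes according to
\[
Y(v)=\big(\lfloor R_p(i,v)/\eta'+\omega\rfloor\big)_{3\leq p\leq n_0,\;i\leq k},
\]
where $\omega$ is uniform in $[0,1]$ and is added to the old data. The number of classes is bounded. By $(a)$ and the random offset, blanking any slots in the balls of $1$ and $2$ changes $Y$ at only $o(N)$ nodes, in probability.

Label each old slot by $y(s)=Y^s(v(s))$, a function of the old data. Let $Y^*=Y^{\partial_r(1)}$. For an old slot $s\in\partial_r(1)$, neither $Y^s$ nor $Y^*$ depends on $v(s)$. The density bound then gives $y(s)=Y^*(v(s))$ with probability $1-o(1)$. It also shows that the class of $v(s)$ has fewer than $\vartheta N$ nodes with probability $O(\vartheta)$.

Let $g_1$ be the average of $\Psi_1(\vv)$ when the boundary values are resampled independently outside the ball, old slots uniformly in their $Y^*$-class and fresh slots uniformly. The total variation distance between the original and resampled laws is at most the sum of the distances for single slots. A fresh slot contributes zero. An old slot contributes $O(\eta')+o(1)$ if the field of its particle is within $4\eta'$ of one of $R_3,\dots,R_{n_0}$, because that field is then nearly constant on classes.

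The expected fraction of particles failing this condition is $O(\eta')$. Each particle lies in a bounded number of good balls, since the connecting paths pass through nodes of degree at most $mk\Lambda$. On the event that $1$ is good, the total distance therefore has mean $O(\eta')+o(1)$, with a constant independent of $\eta'$. Apply the Efron--Stein inequality under the resampled law, conditionally on the classes, and use (\ref{eq:boundary}). For small $\eta'$ this gives
\begin{equation}\label{eq:g}
\E\big[|\Psi_1-g_1|^2;\ 1\text{ good}\big]\leq2\eta^2 .
\end{equation}
Define $g_p$ in the same way for all $p\notin\{3,\dots,n_0\}$. These particles are exchangeable.

We encode labeled balls by messages. For a slot $s$ of $p$, let $\phi_0(s)$ record the index $(j,i)$ of $s$, the mark class of $p$ and the labels of the old slots of $p$. Let $\hat\phi_t(s)$ be the multiset of the $\phi_t(s')$ over the other slots at node $v(s)$, replaced by a symbol $*$ if that node has degree above $mk\Lambda$. Let $\phi_{t+1}(s)$ consist of $\phi_0(s)$ and the $\hat\phi_t(s')$ for the other slots of $p$. The \emph{color} of $p$ is the list of $\phi_0(s)$ and $\hat\phi_t(s)$ over its slots and all $t<r$. There are boundedly many colors, and altering one fresh slot changes the color of boundedly many particles. Good particles of equal color have isomorphic shapes, labels included.

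If $1$ and $2$ are good and have the same color, then $g_1$ and $g_2$ are averages over the same classes, up to $o(N)$ nodes. The reciprocal densities of these classes are tight. By $(b)$ and $(c)$, $|g_1-g_2|\leq\eta+o(1)$ in probability on this event.

Compare each good particle with a random good representative of its color, and use (\ref{eq:g}). As the number of colors is bounded, we obtain $\E\min_\pi Z_\pi\leq10\eta$ for large $N$, where
\[
Z_\pi=\frac1M\sum_p\big|\Psi_p-\pi(\text{color of }p)\big|
\]
and $\pi$ ranges over the maps from colors to a fixed finite $\eta$-net of the unit disk. By (\ref{eq:stable}), altering $l\leq M$ fresh slots changes $Z_\pi$ by $O(\sqrt{l/M})$. Concentration of measure in product spaces then puts each $Z_\pi$ within $o(1)$, in probability, of its mean given the old data. We may therefore choose $\pi$ \emph{as a function of the old data alone}, with $\E Z_\pi\leq11\eta$.

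\subsection{Proof of the covering lemma}

The argument of the complex number $\pi(\text{color of }p)$ designates a cell $j_p$. Form an instance $G'$ by taking $c_{p,j_p}$ for each $p$. Use an independent uniform constraint instead if $j_p=0$, or if $\hat\phi_0(s)=*$ for some slot $s$ of $p$.

The fractional part of $z_p(T)$ has density at most $e^{2\lambda}$. Hence the expected fraction of particles with $j_p\neq\lfloor z_p(T)\rfloor$ tends to zero with $\eta$. So does the fraction of particles with some $\hat\phi_0(s)=*$, as these are not good. By (\ref{eq:near}) and the choice of $\Lambda$, we get $\E d(G',A)\leq3\gamma M$ for small $\eta$.

Condition on the old data and on all colors. For each color and each fresh slot index, permute the nodes in those slots among the particles of that color. This preserves $\phi_t$ and $\hat\phi_t$ for all $t<r$, by induction on $t$. Indeed, each slot takes the place of a slot that sends and receives the same messages. The colors are thus preserved. As the fresh slots were uniform, their conditional law is invariant under these permutations.

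After a uniform relabeling, the law of $G'$ is therefore a mixture of $K$-ensembles, where $K$ bounds both the number of colors and $mk\Lambda$. One of these ensembles satisfies $\E_Bd(G,A)\leq3\gamma M$.\fin

\section{Conclusion}

Unless $\collapse$, the exponentially rare instances reached at fixed $y$ cannot be the target of a gap-preserving reduction from SAT. For constraint problems with a sufficiently wide NP-hard gap, non-adaptive reductions become possible exactly when $\ln(1/\delta)$ is of order $M\ln N$. A passage from the typical to the worst case, as envisaged in \cite{Rivoire}, thus calls for large deviations at that larger speed.

Three cases remain open. For gaps of at most $2\chi$, we have not treated failure probabilities between $e^{-O(M)}$ and $N^{-o(M)}$, which would require strong quantitative control of $K$ in the covering lemma. For the same gaps, we have not excluded reductions that exploit answers inside the gap. Finally, as in \cite{BT}, adaptive reductions are outside the scope of the method.

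\end{document}
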